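# Which Momenta Can Be Averaged? Federated Acceleration at Every Aggregation Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth strongly convex losses, FedAvg converges however many local iterations τ separate two aggregations. FedNAG replaces its local optimizer by Nesterov's method and averages the momenta along with the weights. We ask whether any local momentum method can be averaged in this way, converge for every τ, and still accelerate. For general smooth strongly convex losses, we characterize the linear optimizers that converge for every τ, with any number of buffers. None is more than four times faster than gradient descent. For FedNAG, the characterization gives an exact step size threshold. For quadratic losses with condition number κ, the answer changes. The best speed-up with J momentum buffers is exp Θ(min{J, log κ}), up to constant factors. A single optimizer with O(log κ) buffers converges in Õ(1 + κ^{1−c}/τ) rounds for every τ, where c > 0 is an absolute constant. No number of such buffers attains Nesterov's √κ.

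## 1 Introduction

In federated learning (FL), workers train a shared model on private data and communicate only occasionally. In FedAvg [2], each worker takes τ gradient steps, and an aggregator then averages the weights. On smooth strongly convex losses, all local steps are contractions in the same norm. The aggregated model therefore converges for every τ, with a step size that does not depend on τ. The optimizer and the communication schedule can be chosen separately.

Gradient descent, however, needs order κ iterations, while Nesterov Accelerated Gradient (NAG) needs order √κ. Yang, Bao, Yuan, Tran and Zomaya [1] study FedNAG, in which the workers run NAG and the aggregator averages both weights and momenta. Their condition on the step size η, momentum γ and smoothness β is βη(1+γ) ≤ 1, which also does not involve τ. They bound the loss of the best iterate, with an error term exponential in τ. Whether the iterates converge is left open.

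Call a local optimizer *safe* if averaging its whole state gives a convergent algorithm for every τ and all local losses in a given class. **Which optimizers are safe, and how fast can they be?** We answer in three steps.

1. On smooth strongly convex losses, a linear optimizer is safe exactly when it is stable on a disc of complex curvatures (Theorem 1). This limits the speed-up to a factor of four (Theorem 2).
2. On quadratic losses, we construct a safe optimizer that is polynomially faster than gradient descent, uniformly in τ. The local Hessians need not commute or be similar (Theorem 3).
3. Logarithmically many momentum buffers are necessary for this gain, and no number of them gives full acceleration (Theorem 4).

## 2 Related Works

### 2.1 Momentum in Federated Learning

Yu, Jin and Yang [3] analyze momentum averaging on non-convex losses under the restriction τ ≤ (1−γ)/(6βη). FedAc [4] obtains acceleration for homogeneous data, with parameters tuned to τ. Khaled et al. [5] accelerate at the aggregator instead. MT-DAO [6] averages several momentum buffers. It has a non-convex guarantee under a step size bound that shrinks as synchronization becomes rarer. We know of no earlier accelerated guarantee for momentum averaging in which one tuning covers all τ and arbitrary heterogeneous Hessians.

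### 2.2 Stability of Momentum

Yuan and Ma [4] and Attia and Koren [7] show that NAG can amplify perturbations exponentially. They prescribe curvatures along a trajectory, an idea that we also use. Goujaud, Taylor and Dieuleveut [8] rule out acceleration of the heavy-ball method through cycles on roots of unity. Our cycles are created by aggregation, and they occur even for optimizers that always converge when centralized.

The sufficiency half of Theorem 1 is the classical circle criterion; see [9] for such tools in optimization. For NAG, the resulting inequality is a known sufficient condition for inertial Krasnoselskii–Mann iterations [10, Section 4.2]. Our contribution is its necessity, for every linear optimizer, with fixed convex losses and full participation. Conformal maps were used to bound rates on quadratics in [11].

### 2.3 Multiple Momentum Buffers

Buffers with geometrically spaced decay rates come from Aggregated Momentum [12]. Our choice of their weights follows the classical approximation of a fractional integrator by geometrically spaced poles [13]. The new part is their analysis under periodic averaging.

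## 3 System Model and Preliminaries

### 3.1 Overview

Worker $i\in\{1,\dots,N\}$ has $D_i$ samples and a loss $F_i$ on $\mathbb R^d$. We write $\mathbb E$ for the average over workers with weights proportional to $D_i$. Gradients are exact, and all workers participate.

Fix $0\le\mu<\beta$, and put $\kappa=\beta/\mu$ when $\mu>0$. Let $\mathcal F(\mu,\beta)$ be the class of losses that are $\mu'$-strongly convex and $\beta'$-smooth for some $\mu<\mu'\le\beta'<\beta$. Let $\mathcal Q(\mu,\beta)$ consist of its quadratic members. The strict inequalities remove boundary cases from Theorem 1.

### 3.2 Algorithm

A *linear optimizer* keeps a state $\xi_i\in(\mathbb R^d)^n$ and performs the local update

$$
w_i(t)=\mathbf c^\top\xi_i(t),\qquad g_i(t)=\nabla F_i(w_i(t)),\qquad \xi_i(t+1)=\mathbf A\xi_i(t)-\mathbf b\,g_i(t). \tag{1}
$$

Here $\mathbf A\in\mathbb R^{n\times n}$ and $\mathbf b,\mathbf c\in\mathbb R^n$ act blockwise. All workers start at rest, meaning $\xi_i(0)=\mathbf e\,w(0)$, where $\mathbf{Ae}=\mathbf e$ and $\mathbf c^\top\mathbf e=1$. Every τ iterations, the aggregator replaces each state by $\mathbb E\xi_i$. We denote the aggregated state and weight by $\xi(k\tau)$ and $w(k\tau)$.

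The main example is *$J$-buffer momentum*:

$$
v_j\leftarrow\gamma_jv_j-\eta_jg\quad(1\le j\le J),\qquad w\leftarrow w+\sum_j\gamma_jv_j-\eta g, \tag{2}
$$

where $0<\gamma_j<1$, and $\eta,\eta_j\ge0$ are not all zero. FedAvg is the case $J=0$. FedNAG is $J=1$ with $\eta_1=\eta$. Heavy-ball momentum is $J=1$ with $\eta=0$.

**Definition 1.** An optimizer is *safe* on a class if $w(k\tau)$ converges as $k\to\infty$, for all $\tau,N,d,D_i,w(0)$ and all local losses in that class.

The definition places no requirement on the limit, which is generally biased even for FedAvg. In our positive results, the limit is the minimizer whenever the workers share one.

### 3.3 Preliminary Analysis

Define

$$K(t)=\mathbf c^\top\mathbf A^{t-1}\mathbf b,\qquad G(z)=\sum_{t\ge1}K(t)z^{-t}=\mathbf c^\top(zI-\mathbf A)^{-1}\mathbf b .$$

Throughout, we require $K(1)\neq0$ and that $G$ has a pole at $1$. These conditions say that the optimizer uses its newest gradient and cannot settle under a constant nonzero gradient. Both hold for (2).

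Put $\bar g=\mathbb Eg_i$. In the round starting at $k\tau$, before the next averaging,

$$
w_i(t)=w(0)-\sum_{u<k\tau}K(t-u)\bar g(u)-\sum_{k\tau\le u<t}K(t-u)g_i(u). \tag{3}
$$

The weights thus depend on the optimizer only through $G$. We may therefore take (1) to be controllable and observable.

For complex $\lambda\ne0$, the *modes* of λ are the roots of $1+\lambda G(z)$. They are the eigenvalues of $\mathbf A-\lambda\mathbf{bc}^\top$. Let $\rho(\lambda)$ be their largest modulus. A single worker with $g=\lambda w$ and $w(0)=1$ has $w(t)=Q_t(\lambda)$. Here $Q_t$ is a polynomial of degree exactly $t$, and

$$
\sum_{t\ge0}Q_t(\lambda)z^{-t}=\frac{z}{(z-1)(1+\lambda G(z))}. \tag{4}
$$

Every nonzero mode is a pole of (4), and $1$ is never a mode. Hence $Q_t(\lambda)$ converges only if $\rho(\lambda)<1$. Safety on either class therefore requires

$$
\rho(\lambda)<1\quad\text{for all }\lambda\in(\mu,\beta). \tag{5}
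$$

Under (5), define the *rate* and the *convergence time* by

$$\rho_*=\sup_{\mu<\lambda<\beta}\rho(\lambda),\qquad \mathcal T=\frac1{1-\rho_*}.$$

Tuned gradient descent has $\mathcal T=(\kappa+1)/2$, and tuned NAG has $\mathcal T=\Theta(\sqrt\kappa)$. Averaging has no effect on identical workers, so lower bounds on $\mathcal T$ apply at every τ.

## 4 Convergence Analysis

### 4.1 Smooth Strongly Convex Losses

Let $\mathbb D\subset\mathbb C$ be the open disc with diameter $(\mu,\beta)$.

**Theorem 1.** *A linear optimizer is safe on $\mathcal F(\mu,\beta)$ if and only if*

$$
\rho(\lambda)<1\quad\text{for all }\lambda\in\mathbb D. \tag{6}
$$

*Under (6), convergence is linear. If (5) holds and (6) fails, then for every sufficiently large τ there are two equally weighted $C^\infty$ losses in $\mathcal F(\mu,\beta)$ on $\mathbb R^4$, and a starting point, for which $w(k\tau)$ approaches a cycle of length two.*

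**Corollary 1.** *FedNAG is safe on $\mathcal F(0,\beta)$ if and only if*

$$
\eta\beta\le\frac{2(1-\gamma)^2}{1-\gamma+2\gamma^2}. \tag{7}
$$

*Under (5), a cycle exists at a given τ whenever*

$$
\frac{\eta\beta}{1-\gamma}\Big(\frac12+\operatorname{Re}\frac{\gamma^2}{e^{i\pi/\tau}-\gamma}\Big)>1. \tag{8}
$$

*Proof.* Both statements are proved in Appendix A. ∎

We make two observations.

① **Size of the threshold.** The largest step allowed in [1] violates (7) once $\gamma\ge0.43$. At $\gamma=0.9$, it is about 45 times the threshold, and (8) holds for every $\tau\ge4$.

② **Lipschitz losses.** The cycles also occur for convex, Lipschitz, β-smooth losses with bounded gradient divergence, which is the setting of [1]. They do not contradict a bound on the best iterate.

One might hope to repair FedNAG with more buffers or different coefficients. The next theorem limits all such repairs.

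**Theorem 2.** *Let $\mu>0$. Every linear optimizer that is safe on $\mathcal F(\mu,\beta)$ satisfies*

$$\rho_*\ge\frac{\kappa-4}{\kappa+4},\qquad\text{that is,}\qquad \mathcal T\ge\frac{\kappa+4}{8}.$$

*There are safe linear optimizers with $\mathcal T\le(1+o(1))\kappa/4$ as $\kappa\to\infty$.*

*Proof.* See Appendix B. ∎

The rate $\rho_*$ is measured on a single scalar quadratic. A safe optimizer is thus slow even on problems with no heterogeneity.

### 4.2 Quadratic Losses

For $0<\varepsilon\le1/2$, put

$$r_j=2^{-j},\qquad \alpha_j=\frac{(1+\varepsilon)^j}{4\beta},\qquad \Delta_j=\alpha_j-\alpha_{j-1},$$

and run (2) with

$$
\gamma_j=\frac1{1+r_j},\qquad \eta_j=(1-\gamma_j)\Delta_j,\qquad \eta=\alpha_0+\sum_{j=1}^J\eta_j. \tag{9}
$$

Each further buffer doubles the memory and multiplies the long-run step size by $1+\varepsilon$. No parameter depends on τ. We use the state norm $\|\xi\|=\|w\|+\sum_j\|v_j\|$.

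**Theorem 3.** *There are absolute constants $\varepsilon,C>0$ with the following property. If $\mu>0$ and $(2+2\varepsilon)^J\le\kappa$, then (9) is safe on $\mathcal Q(\mu,\beta)$. For every τ, the round map has a unique fixed point $\xi_\infty$, and*

$$
\|\xi(k\tau)-\xi_\infty\|\le C\kappa^4\Big(1-\frac{\Lambda}{40}\Big)^k\|\xi(0)-\xi_\infty\|,\qquad \Lambda=\min\Big\{1,\frac{\tau(1+\varepsilon)^J}{\kappa}\Big\}.
$$

*Proof.* See Appendix C. ∎

① **Effect of $J$.** Take the largest permitted $J$, and put $c=\log(1+\varepsilon)/\log(2+2\varepsilon)$. Reducing the error by a factor $E\ge 2$ takes $O\big((1+\kappa^{1-c}/\tau)\log(\kappa E)\big)$ rounds.

② **Effect of τ.** For all $\tau\le\kappa^{1-c}$, the bound on the total number of iterations has the same order. Communication falls in proportion to τ without retuning.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for $C\le\kappa<\infty$, every $J$-buffer optimizer (2) that is safe on $\mathcal Q(\mu,\beta)$ satisfies*

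$$\mathcal T\ge c\,\max\{\kappa\,C^{-J},\ \kappa^{1/2+c}\}.$$

*This holds even if safety is required only for two scalar quadratics with a common minimizer.*

*Proof.* See Appendix D. ∎

## 5 Comparison between FedAvg, FedNAG and Multi-Buffer Momentum

The table gives the best convergence time among safe optimizers in each family.

| Optimizers | Safe on | Best $\mathcal T$ |
|---|---|---|
| FedAvg | $\mathcal F$ or $\mathcal Q$ | $(\kappa+1)/2$ |
| FedNAG | $\mathcal F$ or $\mathcal Q$ | $\Theta(\kappa)$ |
| All linear optimizers | $\mathcal F$ | between $(\kappa+4)/8$ and $(1+o(1))\kappa/4$ |
| $J$-buffer momentum | $\mathcal Q$ | $\kappa\,e^{-\Theta(\min\{J,\log\kappa\})}$, up to constants |
| Multi-buffer momentum, any $J$ | $\mathcal Q$ | between $\Omega(\kappa^{1/2+c})$ and $O(\kappa^{1-c})$ |

The proofs explain the role of the buffers. Acceleration requires the response $K(t)$ to keep growing over many time scales. A single slow buffer produces an almost linear response, which is motion without friction. Averaging two different frictionless oscillators can amplify them. Many weak buffers make $K(t)$ grow like a small power of $t$, so that friction is present at every time scale.

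## 6 Conclusion

We have characterized the linear optimizers whose states can be averaged at every period on smooth strongly convex losses, and shown that none of them accelerates. On quadratics, logarithmically many momentum buffers are necessary and sufficient for a polynomial speed-up.

The best factor in Theorem 2 lies between two and four. The best exponent on quadratics lies strictly between $1/2$ and $1$. We have not determined either value, and the constant ε supplied by our proof is small. Theorem 4 covers the family (2), and its extension to all linear optimizers remains open.

## Appendix A: Proof of Theorem 1 and Corollary 1

Let $m$ and $R$ be the center and radius of $\mathbb D$. We first prove sufficiency. We then construct an oscillating trajectory with complex curvatures, and realize it with two fixed losses.

### A.1 Sufficiency

We use the discrete bounded real lemma [14]. Suppose that $\mathbf A_0$ has spectral radius below one, and that $R'|\mathbf c^\top(zI-\mathbf A_0)^{-1}\mathbf b|<1$ on $|z|=1$. Then there are $S\succ0$ and $\theta<1$ such that

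$$
\|\mathbf A_0\xi-\mathbf bu\|_S^2\le\theta^2\|\xi\|_S^2+u^2-R'^2(\mathbf c^\top\xi)^2\qquad(\xi\in\mathbb R^n,\ u\in\mathbb R). \tag{10}
$$

Take $\mathbf A_0=\mathbf A-m\mathbf{bc}^\top$ and $G_0(z)=\mathbf c^\top(zI-\mathbf A_0)^{-1}\mathbf b$. We have

$$\det(zI-\mathbf A+\lambda\mathbf{bc}^\top)=\det(zI-\mathbf A_0)\,\big(1+(\lambda-m)G_0(z)\big).$$

Hence (6) implies that $\mathbf A_0$ is stable and that $|G_0|\le1/R$ on the unit circle.

By cocoercivity, the maps $w\mapsto\nabla F_i(w)-mw$ are all $R'$-Lipschitz for some $R'<R$. Apply (10) to the difference of two states and sum over coordinates. Every local step is then a θ-contraction in one common norm. The round map is an average of $\theta^\tau$-contractions, so its iterates converge linearly.

### A.2 An Oscillating Trajectory

Since (5) is necessary for safety, assume that (5) holds and (6) fails. Put $\varphi=-1/G$ and $Z=\varphi^{-1}(\mathbb D)$.

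**Lemma 1.** *Some component $Z_1$ of $Z$ meets the unit circle and has the following property. For every nonzero $z_0\in Z_1$, there is an eventually constant sequence $\lambda_t\in\mathbb D$ such that*

$$\xi(t+1)=(\mathbf A-\lambda_t\mathbf{bc}^\top)\xi(t),\qquad \xi(0)=\mathbf e,$$

*has output $x_t=\mathbf c^\top\xi(t)=a z_0^t$ for all large $t$, with $a\ne0$.*

*Proof.* For $z\in Z$, let $u(z)=(zI-\mathbf A)^{-1}\mathbf b/G(z)$. This is an eigenvector of $\mathbf A_z=\mathbf A-\varphi(z)\mathbf{bc}^\top$ with eigenvalue $z$, and $\mathbf c^\top u(z)=1$.

*Approaching one eigenvector.* The set $Z$ is open and contains a point with $|z|\ge1$. Thus $\rho(\lambda)>1$ on a nonempty open subset of $\mathbb D$. On a small disc in this subset, the modes are distinct, nonzero, nonconstant analytic functions of λ.

If two modes had equal moduli on an open set, their ratio would be a constant $\omega\ne1$. Then $G(\omega z)\equiv G(z)$, which contradicts $K(1)\ne0$. So some $\lambda\in\mathbb D$ has a unique dominant mode $z_1$, which is simple and satisfies $|z_1|>1$. This mode is a pole of (4). With $\lambda_t=\lambda$, the vector $z_1^{-t}\xi(t)$ therefore tends to a nonzero multiple of $u(z_1)$.

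*Local steering.* Fix $z\in Z\setminus\{0\}$. The pair $(\mathbf A_z,\mathbf b)$ is controllable. Hence unique inputs $y_0,\dots,y_{n-1}$ drive the system $\xi(t+1)=\mathbf A_z\xi(t)-\mathbf by_t$ from a given state ξ to a given state $z^n\xi'$.

These inputs depend continuously on $(\xi,\xi')$. They vanish at $\xi=\xi'=u(z)$, where the outputs are $z^t\ne0$. For $\xi,\xi'$ near $u(z)$, the transfer is thus achieved by

$$\lambda_t=\varphi(z)+y_t/\mathbf c^\top\xi(t)\in\mathbb D.$$

*Continuation.* Let $Z_1$ be the component containing $z_1$. Consider those $z\in Z_1\setminus\{0\}$ for which a nonzero multiple of $u(z)$ can be reached from $\mathbf e$. By local steering and homogeneity, this set contains $z_1$ and is both open and relatively closed. It therefore equals the connected set $Z_1\setminus\{0\}$. After reaching a multiple of $u(z_0)$, keep $\lambda_t=\varphi(z_0)$.

Finally, $\varphi:Z_1\to\mathbb D$ is proper and open, hence onto. So $Z_1$ contains a mode of $m$, which lies inside the unit circle by (5). It also contains $z_1$, so it meets the circle. ∎

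The open set $Z_1$ contains an arc of the unit circle. For every large τ, it therefore contains a point $z_0$ with $z_0^\tau=-1$. Fix such a point. The sequence $x_t$ is bounded, and for some $t_0$ and all $t\ge t_0$ we have $\lambda_t=\varphi(z_0)$ and $x_{t+\tau}=-x_t\ne0$.

### A.3 Realization by Two Workers

Identify $\mathbb C$ with $\mathbb R^2$, and define

$$H_tx=mx+(\lambda_t-m)\frac{x_t}{\bar x_t}\,\bar x ,$$

with $H_t=mI$ if $x_t=0$. Each $H_t$ is real symmetric, and $H_tx_t=\lambda_tx_t$. Moreover, $\|H_t-mI\|\le R'$ for a common $R'<R$, and $H_{t+\tau}=H_t$ for $t\ge t_0$.

Partition time into finitely many classes: the singletons $t<t_0$, and the residue classes modulo τ among $t\ge t_0$. On class $j$, the matrix $H_t$ has a constant value $H^{(j)}$. Two extra coordinates will tell the loss which class is current.

Choose a real λ with $|\lambda-m|<(R-R')/3$ for which the numbers $Q_t=Q_t(\lambda)$ are distinct and nonzero. The polynomials have distinct degrees, so only countably many λ are excluded. By (5), $Q_t\to0$. Put

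$$p_t=(1-Q_{t\bmod\tau},\ Q_t)\in\mathbb R^2 ,$$

and let $S_j$ be the closure of the points $p_t$ in class $j$. These compact sets are disjoint. Indeed, the $p_t$ have distinct nonzero second coordinates, and residue class $l$ accumulates only at $(1-Q_l,0)$. Choose smooth functions $\chi_j:\mathbb R^4\to[0,1]$ with disjoint compact supports, with $\chi_j=1$ near $\{0\}\times S_j$.

Choose a smooth $\sigma:\mathbb R\to\mathbb R$ such that $\sigma'$ has compact support, $|\sigma''|\le1$, and $\sigma(u)=u^2/2$ for $|u|\le1+\sup_t|x_t|$. From the spectral decomposition $H^{(j)}-\lambda I=\sum_lh_le_le_l^\top$, define $q_j(x)=\sum_lh_l\sigma(e_l^\top x)$. For $w=(x,y_1,y_2)\in\mathbb R^2\times\mathbb R\times\mathbb R$, set

$$
F_1(w)=\frac\lambda2\|w-(0,L,0)\|^2+\sum_j\chi_j(w/L)\,q_j(x),\qquad F_2(x,y_1,y_2)=F_1(x,-y_1,y_2).
$$

The $q_j$ and their gradients are bounded. For large $L$, therefore,

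$$\|\nabla^2F_i-mI\|\le R'+2|\lambda-m|+O(1/L)<R$$

uniformly, and $F_i\in\mathcal F(\mu,\beta)$. For large $L$, we also have $\chi_j(w/L)=1$ near $(x_t,Lp_t)$ for every $t$ in class $j$. At these points,

$$\nabla F_1=(\lambda_tx_t,\ \lambda(y_1-L),\ \lambda y_2).$$

Start at $(x_0,0,L)$. By induction, worker 1 queries $(x_t,Lp_t)$ at time $t$, and worker 2 queries its mirror image. Their $y_1$-states are opposite, so each aggregation resets that state to zero. Their other states agree and are unchanged by averaging. Hence

$$w(k\tau)=(x_{k\tau},0,LQ_{k\tau}),$$

which approaches the cycle $(\pm a,0,0)$. This proves Theorem 1. ∎

For Observation ②, replace the quadratic term of $F_1$ by a radial Huber function that agrees with it on a ball containing all the scaled supports. The trajectory is unchanged. The losses become convex, β-smooth and Lipschitz, so their gradient divergence is bounded.

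### A.4 FedNAG

For FedNAG,

$$G(z)=\frac{\eta}{1-\gamma}\Big(\frac1{z-1}-\frac{\gamma^2}{z-\gamma}\Big).$$

When $\mu=0$, we have $\lambda\in\mathbb D$ exactly when $\operatorname{Re}(1/\lambda)>1/\beta$. Thus $Z=\{\operatorname{Re}G<-1/\beta\}$.

For $|z|\ge1$ with $z\neq1$,

$$\operatorname{Re}\frac1{z-1}\ge-\frac12,\qquad \operatorname{Re}\frac1{z-\gamma}\le\frac1{1-\gamma}.$$

Both bounds are approached as $z\to1$ along the circle. So (6) is equivalent to (7).

The function $\operatorname{Re}G(e^{i\theta})$ is even and increases on $(0,\pi]$. Under (5) and (8), $Z$ therefore meets the circle in two conjugate arcs containing $e^{\pm i\pi/\tau}$. One of these arcs lies in $Z_1$, so Section A.3 applies at this τ. ∎

## Appendix B: Proof of Theorem 2

Define the nonconstant rational function

$$\psi(q)=\frac{1+\beta G(1/q)}{1+\mu G(1/q)},\qquad \psi(0)=1,\quad\psi(1)=\kappa .$$

The point $1/q$ is a mode of λ exactly when $\psi(q)=(\lambda-\beta)/(\lambda-\mu)$. This Möbius map sends $(\mu,\beta)$ onto the negative axis and $\mathbb D$ onto the left half-plane.

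We use Harnack's inequality. If $f$ is analytic with positive real part on the unit disc, and is real on $(-1,1)$, then

$$
\frac{f(u_2)}{f(u_1)}\le\frac{(1+u_2)(1-u_1)}{(1-u_2)(1+u_1)}\qquad(0\le u_1\le u_2<1). \tag{11}
$$

**Lemma 2.** *Every linear optimizer with $\rho_*<1$ satisfies $\psi(\rho_*)\ge\kappa/4$.*

*Proof.* On $|q|<1/\rho_*$, the function ψ omits the negative axis. This forces $\rho_*>0$. Being an open map, ψ also omits $0$ and $\infty$ there. Apply (11) to $f(u)=\sqrt{\psi(u/\rho_*)}$, with $u_1=\rho_*^2$ and $u_2=\rho_*$. This gives

$$\sqrt{\kappa/\psi(\rho_*)}\le\frac{(1+\rho_*)^2}{1+\rho_*^2}\le2 .\qquad∎$$

Now consider a safe optimizer. We may assume $\rho_*<1$. Theorem 1 and the open mapping theorem give $\operatorname{Re}\psi>0$ on the unit disc. By Lemma 2 and (11),

$$\frac\kappa4\le\psi(\rho_*)\le\frac{1+\rho_*}{1-\rho_*},$$

which is the lower bound.

For the upper bound, choose $r\in(0,1)$ with $\kappa=\frac{(1+r)^3}{(1-r)(1+r^2)}$. Define an optimizer by

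$$\psi(q)=\Big(\frac{1+rq}{1-rq}\Big)^2\frac{1-r^2q}{1+r^2q},\qquad G(1/q)=\frac{\psi(q)-1}{\beta-\mu\psi(q)}.$$

It meets our standing assumptions, because $\psi(0)=1$, $\psi'(0)\ne0$ and $\psi(1)=\kappa$.

At $q=e^{i\theta}$, put $y=2r\sin\theta/(1-r^2)$. Then ψ is a positive multiple of $(1+iy)^2(1-iyr/(1+r^2))$, whose real part is $1-y^2(1-r)^2/(1+r^2)>0$. So (6) holds by the minimum principle.

For $|q|<1/r$ with $\operatorname{Im}q\ge0$, the two factors of ψ have arguments in $[0,\pi)$ and $(-\pi/2,0]$. By symmetry, ψ omits the negative axis on $|q|<1/r$. Hence $\rho_*\le r=1-(4+o(1))/\kappa$. ∎

## Appendix C: Proof of Theorem 3

We compute the round map, estimate its terms, and then bound its resolvent. Constants $C,c$ are absolute. They do not depend on ε, which is taken sufficiently small and fixed at the end.

### C.1 The Round Map

The round map is affine. To find its linear part $M$, take $F_i(w)=\frac12w^\top H_iw$. From (9), $\sum_j\eta_j\le\alpha_0$, so $\eta\le1/(2\beta)$. In the variable $x=w-\sum_j\gamma_jv_j$, a local step satisfies

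$$x^+=w-\eta g=x+\sum_jv_j^+-\alpha_0g,\qquad g=\tilde H_ix^+,\qquad \tilde H_i=H_i(I-\eta H_i)^{-1}\succeq\mu I.$$

Put $\theta_j=1-\gamma_j^\tau$ and $u_j=\theta_jv_j/r_j$. Bernoulli's inequality gives

$$
\frac{\tau r_j}{1+\tau r_j}\le\theta_j\le\min\{1,\tau r_j\}. \tag{12}
$$

Run a worker from the state $(x,v_1,\dots,v_J)$. Take generating functions in $q=1-s$, with the coefficient of $q^0$ belonging to the first step. Then

$$\hat v_j=\frac{v_j-\Delta_jr_j\hat g}{s+r_j},\qquad s\hat x=U(s)-\alpha(s)\hat g,$$

where

$$U(s)=x+\sum_j\frac{r_ju_j}{\theta_j(s+r_j)},\qquad \alpha(s)=\alpha_0+\sum_j\frac{\Delta_jr_j}{s+r_j}.$$

Consequently $\hat g_i=T(s,\tilde H_i)U(s)$, with $T(s,\lambda)=\lambda/(s+\lambda\alpha(s))$.

Let $\langle f\rangle$ be the coefficient of $q^{\tau-1}$ in $f(s)\,\mathbb E\hat g_i$. Put $\Gamma=\langle1/s\rangle$ and $\Gamma_j=\langle1/(s+r_j)\rangle$. The map $M$ is

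$$
u_j\mapsto(1-\theta_j)u_j-\Delta_j\theta_j\Gamma_j,\qquad x\mapsto x+\sum_ju_j-\langle\alpha(s)/s\rangle. \tag{13}
$$

### C.2 Estimates within One Round

For $h\ge0$, let $\bar\alpha(h)=\alpha_0+\sum_{r_j>h}\Delta_j$. Summing two geometric series gives, for $h>0$,

$$
\sum_j\Delta_j\min\{r_j/h,\ h/r_j\}\le6\varepsilon\,\bar\alpha(h). \tag{14}
$$

Define

$$a=\bar\alpha(1/\tau),\qquad p(\lambda)=\frac{1-(1+a\lambda)^{-\tau}}a,\qquad P=\mathbb E\,p(\tilde H_i).$$

We have

$$
\frac{\tau\lambda}{1+\tau a\lambda}\le p(\lambda)\le\frac1a,\qquad\text{and hence}\qquad \frac1{8\kappa}I\preceq aP\preceq I. \tag{15}
$$

On complex vectors, use the norms $|x|_P=\|P^{1/2}x\|$ and $|x|_*=\|P^{-1/2}x\|$. They satisfy

$$
a|x|_P\le|x|_*\le8\kappa a|x|_P. \tag{16}
$$

For a state, put $W=\sum_j|u_j|_P$ and $Y=|x|_P+W$. Note that $Y$ is a norm on states.

**Lemma 3.** *For sufficiently small ε,*

$$|\Gamma-Px|_*\le C(W+\varepsilon|x|_P),\qquad |\langle\alpha(s)/s\rangle-a\Gamma|_*\le C\varepsilon aY,$$

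$$|\Gamma_j|_*\le\frac{CY}{\tau r_j},\qquad |\Gamma_j-\Gamma|_*\le C\tau r_jY.$$

*Proof.* Let

$$\Omega=\{s:\ |\arg s|\le2\pi/3,\ \ 1/(2\tau)\le|s|\le4\},\qquad \omega=2\tau|s|\ge1.$$

On Ω, we have $|s+r|\ge(|s|+r)/2$ for all $r\ge0$. So (12) gives $|U(s)-x|_P\le4W$, and (14) gives $|\alpha(s)-\bar\alpha(|s|)|\le12\varepsilon\bar\alpha(|s|)$.

The ratio of $\bar\alpha(|s|)$ and $a$, in either order, is at most $(1+\varepsilon)^{2+\log_2\omega}\le1+C\varepsilon\omega$. Thus

$$|\alpha(s)-a|\le C\varepsilon a\omega,\qquad|\alpha(s)|\ge ca/\omega,\qquad|\arg\alpha(s)|\le C\varepsilon .$$

For small ε, the angle between $s$ and $\alpha(s)$ is at most $3\pi/4$. For $\lambda>0$, it follows that

$$|s+\lambda\alpha(s)|\ge c(1/\tau+\lambda a)/\omega .$$

So $T$ is analytic on Ω. Let $T_0=\lambda/(s+\lambda a)$. We have $|aT_0|\le2$ and $T-T_0=TT_0\,(a-\alpha(s))$. With (15), this yields

$$
|T|\le C\omega\,p(\lambda),\qquad|T-T_0|\le C\varepsilon\omega^2p(\lambda). \tag{17}
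$$

These scalar bounds survive averaging. If $|f|\le Bp$, then the spectral theorem and Cauchy–Schwarz give

$$|y^*\,\mathbb Ef(\tilde H_i)\,x|\le B|y|_P|x|_P,\qquad\text{so}\qquad|\mathbb Ef(\tilde H_i)x|_*\le B|x|_P.$$

We extract coefficients by Cauchy's formula on $\partial\Omega$, which surrounds $s=1$. On the inner arc, $|1-s|^{-\tau}\le2$. On the rest of the boundary, $|1-s|\ge1+|s|/2\ge e^{|s|/4}$. Therefore

$$
\oint_{\partial\Omega}\omega^2|1-s|^{-\tau}|ds|\le C/\tau. \tag{18}
$$

The coefficient of $q^{\tau-1}$ in $T_0/s$ is exactly $p(\lambda)$. The first estimate follows from (17), (18), the bound $|1/s|\le2\tau$, and the decomposition

$$TU=T_0x+(T-T_0)x+T(U-x).$$

The other three follow in the same way from

$$\Big|\frac{\alpha(s)-a}s\Big|\le C\varepsilon a\omega\tau,\qquad\Big|\frac1{s+r_j}\Big|\le\frac2{r_j},\qquad\Big|\frac1{s+r_j}-\frac1s\Big|\le Cr_j\tau^2.\qquad∎$$

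### C.3 Bounding the Resolvent

We claim that

$$
Y(\zeta\xi-M\xi)\ge\varepsilon\kappa^{-2}\,Y(\xi)\qquad\text{whenever }|\zeta|\ge1-\Lambda/40. \tag{19}
$$

Suppose that some ζ and $\xi\neq0$ violate this. Below, $W$ and $Y$ refer to ξ. Put

$$\delta=|\zeta-1|,\qquad c_j=\frac{\theta_j}{\zeta-1+\theta_j}.$$

The assumption on $J$ gives $\tau r_J\ge\Lambda\ge1/\kappa$. Thus $\theta_j\ge\Lambda/2$, and $|\zeta-1+\theta_j|\ge\theta_j/2\ge1/(4\kappa)$. It follows that

$$
|c_j|\le2,\qquad\delta|c_j|\le3\theta_j,\qquad|c_j-1|\le2\delta/\theta_j. \tag{20}
$$

*Eliminating the buffers.* Write $\zeta\xi-M\xi=(f,f_1,\dots,f_J)$. By (13),

$$u_j=-\Delta_jc_j\Gamma_j+\frac{f_j}{\zeta-1+\theta_j}.$$

The terms involving the $f_j$, together with $f$, have total $P$-norm at most $4\varepsilon Y/\kappa$. By (16), their total $*$-norm is at most $32\varepsilon aY$.

Let $S=\{j:r_j\le1/\tau\}$. Lemma 3 and (14) now give

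$$
u_j=-\mathbf 1_{j\in S}\,\Delta_jc_j\Gamma+e_j,\qquad(1-\zeta)x=\ell\,\Gamma+e, \tag{21}
$$

where

$$\ell=a+\sum_{j\in S}\Delta_jc_j,\qquad |e|_*+\sum_j|e_j|_*\le C\varepsilon aY.$$

*The factor $\ell$ is nearly positive.* Put $h=\min\{\delta,1\}/\tau$ and $a'=\bar\alpha(h)\ge a$. For $j\in S$, (12) and (20) give $|c_j-1|\le4h/r_j$ when $r_j>h$, and $|c_j|\le3r_j/h$ when $r_j\le h$. By (14) and (20),

$$
\ell=a'(1+O(\varepsilon)),\qquad\sum_{j\in S}\Delta_j|c_j|\le Ca',\qquad\delta\sum_{j\in S}\Delta_j|c_j|\le C\varepsilon a. \tag{22}
$$

These also hold for $\delta=0$, since then every $c_j=1$.

*The buffers are small.* By (16), (21) and (22), $|\Gamma|_P\le(2/a')(\delta|x|_P+C\varepsilon Y)$. Hence

$$W\le\sum_{j\in S}\Delta_j|c_j|\,|\Gamma|_P+C\varepsilon Y\le C\varepsilon Y.$$

For small ε, this gives $x\ne0$ and $W\le C\varepsilon|x|_P$. The first estimate of Lemma 3 then turns (21) into

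$$(1-\zeta)x=a'(Px+e'),\qquad|e'|_*\le C\varepsilon|x|_P.$$

Take the inner product with $x$, and put $\nu=a'|x|_P^2/\|x\|^2$. Fixing ε small enough, we obtain

$$|1-\zeta-\nu|\le\nu/4 .$$

*Locating ζ.* If $\delta\ge1$, then $a'=a$, so $\nu\le1$ by (15). If $\delta<1$, then $\nu\le4\delta/3<4/3$. In both cases,

$$|\zeta|\le|1-\nu|+\nu/4\le1-\nu/4 .$$

If $a'=\alpha_J$, then (15) gives $\nu\ge\frac12\min\{1,\tau\alpha_J\mu\}\ge\Lambda/8$. Otherwise $h\ge r_J$, so $\delta\ge\tau r_J\ge\Lambda$ and $\nu\ge4\Lambda/5$. In both cases $|\zeta|\le1-\Lambda/32$, a contradiction. This proves (19).

The spectrum of $M$ therefore lies inside the circle $|\zeta|=1-\Lambda/40$, and the fixed point is unique. Cauchy's formula on this circle gives

$$Y(M^k\xi)\le\varepsilon^{-1}\kappa^2(1-\Lambda/40)^kY(\xi).$$

Finally, $P$ has condition number at most $8\kappa$, and $1/2\le\theta_j/r_j\le\kappa$. Changing from $Y$ to the norm of Theorem 3 thus costs a factor of at most $C\kappa^{3/2}$. ∎

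## Appendix D: Proof of Theorem 4

For the family (2),

$$K(t)=\eta+\sum_ja_j(1-\gamma_j^t),\qquad a_j=\frac{\eta_j\gamma_j}{1-\gamma_j}.$$

This formula extends $K$ to a nonnegative, nondecreasing, concave function on $[0,\infty)$. Put

$$\Phi(\tau)=\tau K(\tau),\qquad \mathfrak f(\tau)=2-\frac{K(2\tau)}{K(\tau)}=\frac{\eta+\sum_ja_j(1-\gamma_j^\tau)^2}{K(\tau)}.$$

The quantity $\mathfrak f(\tau)$ measures the friction at time scale τ.

For $0<x\le1$ and $t\ge0$, we have $|1-x^t-t(1-x)|\le C(1+t^2)(1-x)^2$. This is immediate for $x\le1/2$, and follows from Taylor's theorem for $x\ge1/2$. Hence

$$
\Big|\frac{K(t\tau)}{K(\tau)}-t\Big|\le C(1+t^2)\,\mathfrak f(\tau). \tag{23}
$$

### D.1 Low Friction Causes Divergence

**Lemma 4.** *Let $\omega=3\pi/2$. There is an absolute $\varepsilon_0\in(0,1/100]$ with the following property. Suppose that*

$$1/\tau\le\varepsilon_0,\qquad\mathfrak f(\tau)\le\varepsilon_0,\qquad\lambda_1\Phi(\tau)=\varepsilon_0,\qquad\lambda_2\Phi(\tau)=\omega^2.$$

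*Then two equally weighted workers with losses $\lambda_iw^2/2$ have unbounded $w(k\tau)$ when $w(0)=1$.*

*Proof.* Define

$$W_k=w(k\tau),\qquad V_k=-K(\tau)\sum_{u<k\tau}\bar g(u),\qquad B_k=\Phi(\tau)\max_{k\tau\le u<(k+1)\tau}|\bar g(u)|,$$

$$E_k=|W_k|+|V_k|+\sum_{l<k}(k-l)^2B_l .$$

By (3) and (23), for $0\le t\le\tau$,

$$
w_i(k\tau+t)=W_k+V_k\frac t\tau-\lambda_i\sum_{0\le u<t}K(t-u)\,w_i(k\tau+u)+O(\varepsilon_0E_k). \tag{24}
$$

Compare these trajectories with

$$y_1(\theta)=W_k+V_k\theta,\qquad y_2(\theta)=W_k\cos\omega\theta+\frac{V_k}{\omega}\sin\omega\theta .$$

The second function solves $y(\theta)=W_k+V_k\theta-\omega^2\int_0^\theta(\theta-u)y(u)\,du$. By (23) and the $O(1/\tau)$ error of Riemann sums, substituting $y_i(t/\tau)$ into (24) leaves a residual $O(\varepsilon_0E_k)$. The coefficients $\lambda_iK(t-u)$ are at most $\omega^2/\tau$. The discrete Gronwall inequality therefore gives

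$$w_i(k\tau+t)=y_i(t/\tau)+O(\varepsilon_0E_k).$$

Averaging the endpoints and summing the gradients, we obtain

$$
\begin{pmatrix}W_{k+1}\\V_{k+1}\end{pmatrix}=\frac12\begin{pmatrix}1&1-1/\omega\\ \omega&1\end{pmatrix}\begin{pmatrix}W_k\\V_k\end{pmatrix}+O(\varepsilon_0E_k),\qquad B_k\le C(|W_k|+|V_k|+\varepsilon_0E_k). \tag{25}
$$

The coordinates $X_k^\pm=W_k\pm V_k\sqrt{\omega-1}/\omega$ diagonalize this matrix. The eigenvalues are $(1\pm\sqrt{\omega-1})/2$, approximately $1.463$ and $-0.463$. Initially, $X_0^\pm=1$.

Suppose inductively that

- $|X_k^-|\le X_k^+$,
- $X_l^+\ge1.2X_{l-1}^+$ for $1\le l\le k$, and
- $B_l\le C_1X_l^+$ for $l<k$.

Then $|W_k|+|V_k|\le CX_k^+$ and $E_k\le C(1+C_1)X_k^+$. Choose $C_1$ large and then $\varepsilon_0$ small. Now (25) gives

$$B_k\le C_1X_k^+,\qquad X_{k+1}^+\ge1.2X_k^+,\qquad|X_{k+1}^-|\le0.6X_k^+ .$$

This closes the induction. It also shows that $W_{k+1}\ge0.3X_k^+\to\infty$. ∎

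### D.2 Friction at Every Scale Limits the Rate

Let the optimizer be safe. By (5), for $\lambda\in(\mu,\beta)$, the function $1+\lambda G$ has no zero on $(-\infty,-1]$. It is continuous there and tends to $1$ at $-\infty$, so it is positive at $-1$. Since

$$G(-1)=-\frac\eta2-\sum_j\frac{a_j(1-\gamma_j)}{2(1+\gamma_j)}\le-\frac{K(1)}4,$$

we get $\beta K(1)\le4$.

Now restrict τ to powers of two, and note that $2\Phi(\tau)\le\Phi(2\tau)\le4\Phi(\tau)$. Let $\tau_0$ be the least power with $\tau_0\ge1/\varepsilon_0$ and $\beta\Phi(\tau_0)>\omega^2$. Let $\tau_1$ be the least power with $\mu\Phi(\tau_1)\ge\varepsilon_0$.

Minimality and $\beta K(1)\le4$ give $\beta\Phi(\tau_0)\le C$. For κ larger than an absolute constant, it follows that

$$
\tau_1>\tau_0,\qquad\mu\Phi(\tau_1)<4\varepsilon_0,\qquad\Phi(\tau_1)/\Phi(\tau_0)\ge c\kappa. \tag{26}
$$

For $\tau_0\le\tau<\tau_1$, both curvatures in Lemma 4 lie in $(\mu,\beta)$. Safety therefore forces $\mathfrak f(\tau)>\varepsilon_0$ throughout this range.

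*The exponent.* In this range, $\Phi(2\tau)\le(4-2\varepsilon_0)\Phi(\tau)$. By (26),

$$
\tau_1\ge c\,\kappa^{1/\log_2(4-2\varepsilon_0)}, \tag{27}
$$

and the exponent exceeds $1/2$.

*The number of buffers.* Let $L(\tau)$ be η plus the sum of those $a_j$ with $1-\gamma_j^\tau>\varepsilon_0/2$. For every τ, we have $L(\tau)\le2K(\tau)/\varepsilon_0$. In the range above,

$$\varepsilon_0K(\tau)<\mathfrak f(\tau)K(\tau)\le L(\tau)+\varepsilon_0K(\tau)/2,$$

so $K(\tau)\le2L(\tau)/\varepsilon_0$. Hence $L(2\tau)\le8\varepsilon_0^{-2}L(\tau)$ in this range.

The function $L$ changes value at most $J$ times. Therefore $K(\tau_1)\le2K(\tau_1/2)\le C^{J+1}K(\tau_0)$, and (26) gives

$$
\tau_1\ge c\,\kappa\,C^{-J}. \tag{28}
$$

*From $\tau_1$ to the rate.* We may assume $\rho_*<1$. Put $q=1-1/\tau_1$. Monotonicity and concavity give $K(t)\le(1+t/\tau_1)K(\tau_1)$, so $G(1/q)\le2\Phi(\tau_1)$. By (26), the function ψ of Appendix B satisfies

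$$\psi(q)\le1+8\varepsilon_0\kappa<\kappa/4 .$$

Since $K$ is positive, ψ increases on $[0,1)$. Lemma 2 then gives $\rho_*>q$, that is, $\mathcal T>\tau_1$. Together with (27) and (28), this proves Theorem 4. ∎
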